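# Matrix-Valued Functional Variance Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar functional data, a log squared residual is the sum of a smooth process, the functional variance process, and white noise. We ask whether $p$-variate data admit the same decomposition, with the matrix logarithm of the noise covariance $\Sigma$ as the smooth part. Given $k$ independent residual vectors with a common $\Sigma$, we construct randomized transformations whose output is exactly $\log\Sigma+W$, where the law of $W$ is free of $\Sigma$. For normal errors this is possible if and only if $k\ge p$, and the smallest attainable noise variance per coordinate is asymptotically $2/k$. With $2(p^2-p+1)$ residuals, one transformation works for all spherical error laws without an atom at zero. For $p=2$ it can be given in closed form. For normal errors and twice differentiable trajectories with bounded derivatives, observed for $n$ subjects at $m$ equally spaced times, the covariance of the resulting process is estimated at the optimal rate $n^{-1/2}+m^{-2}$.

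KEY WORDS: Comparison of experiments; Functional principal components; Matrix logarithm; Variance stabilization; White noise; Wishart distribution.

## 1. INTRODUCTION

In nonparametric regression, changing noise levels are described by a nonrandom variance function (Müller and Stadtmüller 1987; Wang, Brown, Cai, and Levine 2008). In a sample of curves, each subject may have its own variance function. Müller, Stadtmüller, and Yao (2006) modeled this by a *functional variance process*. Their construction rests on the fact that a residual $R=\sigma(t)\varepsilon$ satisfies

$$\log R^2=\log\sigma^2(t)+\log\varepsilon^2. \tag{1}$$

Whatever the law of $\varepsilon$, the right side is a smooth trajectory plus independent white noise, so functional principal component analysis applies. The idea has been carried to volatility (Müller, Sen, and Stadtmüller 2011) and to functional regression (Chou and Chiou 2026).

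When $p$ channels are recorded together, the noise has a covariance matrix $\Sigma(t)$. The natural variance process is then $\log\Sigma(t)$. The matrix logarithm is the only rotation-equivariant map that takes logarithms of the variances of uncorrelated channels. Its values are unconstrained, so every truncated eigenfunction expansion corresponds to valid covariance matrices (see Chiu, Leonard, and Tsui 1996). We ask whether (1) has a counterpart: can finitely many residual vectors be transformed into $\log\Sigma$ plus white noise?

The familiar candidates fall short.

- Log squares of coordinates (Harvey, Ruiz, and Shephard 1994), or of other projections, target projected variances rather than $\log\Sigma$.
- The logarithm of a sample covariance matrix (Bauer and Vorkink 2011) has a bias that depends on $\Sigma$. Iterated bias correction reduces such biases in large samples (Koltchinskii 2021), but does not stabilize the error law.
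- The intrinsic signal-plus-noise model of Chau and von Sachs (2021) has identically distributed noise, but the noise acts by congruence rather than addition.

There is also a geometric obstacle. A smooth reparameterization that stabilizes the asymptotic covariance (Holland 1973) would make the Fisher metric flat. For $p\ge2$ that metric is curved (Skovgaard 1984).

We show that an exact decomposition nevertheless exists if the transformation may discard information. For normal errors, $p$ residuals are necessary and sufficient. With more residuals, the transformation need not know the error law, just as in (1). In the terminology of Blackwell (1953), the Wishart experiment is more informative than a location experiment for $\log\Sigma$. To our knowledge, no such exact result was available for any $p\ge2$.

The construction starts from unbiased estimation by Laplace inversion, as in Olkin and Pratt (1958). This produces a signed kernel. Lou, Bresler, and Pananjady (2024) used signed kernels to obtain approximate reductions between other models. The main work here is to make the kernel nonnegative, uniformly over arbitrarily ill-conditioned matrices and down to $p$ residuals. For unknown error laws we also use the interpretation of Cauchy laws as harmonic measures (McCullagh 1996).

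Section 2 gives the model and the decomposition. Estimation is described in Section 3, asymptotic results in Section 4, and the bivariate case in Section 5. Section 6 contains concluding remarks. Constructions, assumptions, and proofs are in the Appendixes.

## 2. DECOMPOSING VECTOR-VALUED FUNCTIONAL DATA

Let $\mathbb S$ be the space of real symmetric $p\times p$ matrices. It has dimension $d=p(p+1)/2$, inner product $\langle A,B\rangle=\operatorname{tr}AB$, and norm $|\cdot|$. The data are

$$X_{ij}=S_i(t_{ij})+\Sigma_i(t_{ij})^{1/2}\varepsilon_{ij},\qquad V_i(t)=\log\Sigma_i(t), \tag{2}$$

for $i=1,\dots,n$ and $j=1,\dots,m$. The pairs $(S_i,V_i)$ are iid, and $S_i$ may depend on $V_i$. The errors are iid in $\mathbb R^p$ and independent of the trajectories and times. They are *spherical*, by which we mean rotation invariant with no atom at zero. No moments are assumed, so in general $\Sigma$ is a scatter matrix. *Normal errors* means $\varepsilon\sim N(0,I)$.

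Consider first $k$ independent residuals with a common $\Sigma$,

$$R_l=\Sigma^{1/2}\varepsilon_l,\qquad R=(R_1,\dots,R_k)\in\mathbb R^{p\times k}. \tag{3}$$

For normal errors, orthonormal contrasts of $k+1$ replicate measurements have this form. For spherical errors and $p\ge2$, so do the differences of $k$ pairs of replicates, with another spherical error law. Designs without replicates are treated in Section 3.

A *transformation* is a Markov kernel, not depending on $\Sigma$, that produces $Z\in\mathbb S$ from $R$. It is *exact* if the law of $W=Z-\log\Sigma$ is the same for all positive definite $\Sigma$. Applied independently at each occasion, an exact transformation gives

$$Z_{ij}=V_i(t_{ij})+W_{ij}, \tag{4}$$

where the $W_{ij}$ are iid and independent of all trajectories and times. This holds for sparse and dense designs alike.

Let $N$ be standard normal in $\mathbb S$. Let $L$ be independent of $N$, with density proportional to $e^{-|w|}$ on $\mathbb S$.

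**Theorem 1.** Assume (3) with normal errors.

(a) If $k\ge p$, then for every $\tau\ge\tau_0(p,k)$ there is an exact transformation with $W\sim\tau(N+L)$. For $k\ge2$ it can be realized as a measurable function of $R$.

(b) If $k<p$, then no transformation makes the law of $Z-\log\Sigma$ constant on a nonempty open set of matrices $\Sigma$. Nor can $Z-\log\Sigma$ have a finite constant mean on such a set.

The next result recovers the distribution-free character of (1). Write $A^\circ=A-p^{-1}(\operatorname{tr}A)I$ for the traceless part of $A$.

**Theorem 2.** Assume (3) with $p\ge2$ and $k\ge2(p^2-p+1)$. For every $\tau\ge\tau_1(p)$ there is a single transformation that is exact for all spherical error laws. Its noise is

$$W\sim\tau(N+L)^\circ+p^{-1}\log\{\det(\varepsilon_1,\dots,\varepsilon_p)^2\}\,I,$$

with independent summands.

Thus the unknown error law enters only through a scalar. If $E\log^2|\varepsilon|<\infty$, then $W$ has finite variance and its mean is a multiple of $I$. As in the scalar case, that constant can be absorbed into $V$.

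For a square integrable $V$, write $\mu_V(t)=EV(t)$ and

$$G_V(s,t)=E[\{V(s)-\mu_V(s)\}\otimes\{V(t)-\mu_V(t)\}].$$

The eigenfunctions $\psi_r$ of $G_V$ are matrix valued. The expansion $V=\mu_V+\sum_r\xi_r\psi_r$ describes the joint modes of variation of noise levels and noise correlations.

## 3. ESTIMATING THE COMPONENTS

Suppose that the errors are normal, that $t_{ij}=j/m$, and that there are no replicates. Write $X_i(j/m)=X_{ij}$. The steps are as follows.

1. Divide the grid into consecutive blocks of $4p$ points, with midpoints $s_b$, and discard any remainder. With $u_r=(r-\frac12)/m$, form for $l=1,\dots,p$
$$R_{ibl}=\tfrac12\{X_i(s_b+u_{2l-1})+X_i(s_b-u_{2l-1})-X_i(s_b+u_{2l})-X_i(s_b-u_{2l})\}.$$
2. Apply the transformation of Theorem 1(a), with $k=p$ and a fixed $\tau$, to obtain $Z_{ib}$.
3. Interpolate the $Z_{ib}$ linearly, separately over odd and even $b$, and extend linearly to $[0,1]$. Call the results $\hat V_i^{(1)}$ and $\hat V_i^{(2)}$.
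4. Let $\hat\mu_V$ be the average of all these curves. Let $\hat G_V$ be the symmetrized sample cross-covariance of $\hat V_i^{(1)}$ and $\hat V_i^{(2)}$, with divisor $n-1$.
5. Estimate the eigenvalues and eigenfunctions of $G_V$ by those of $\hat G_V$.

The plain matrix logarithm cannot replace step 2, because its bias is not constant. Take $p=k=2$ and $\Sigma=\operatorname{diag}(\lambda,1)$. The diagonal entries of $E\log(RR^\top)-\log\Sigma$ agree at $\lambda=1$. By the Bartlett decomposition, their difference tends to $E\log\chi_2^2-E\log\chi_1^2=2\log2$ as $\lambda\to\infty$.

## 4. ASYMPTOTIC RESULTS

We first determine how much noise exactness requires as $k$ grows with $p$ fixed.

**Theorem 3.** Assume (3) with normal errors.

(a) Every exact transformation satisfies $\operatorname{var}\langle H,W\rangle\ge2/k$ for all unit $H\in\mathbb S$. Moreover, $Ee^{c|W|}=\infty$ for $c>k\sqrt p/2$, so $W$ is never normal.

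(b) For every $\delta>0$ and $k\ge k_0(p,\delta)$, there is an exact transformation with

$$W\sim(2/k)^{1/2}\{(1+\delta)N+\delta L\}.$$

In (b), every unit coordinate of $W$ has variance $(2/k)\{(1+\delta)^2+(d+1)\delta^2\}$. The bound in (a) is therefore asymptotically sharp. It is the Cramér–Rao bound at $\Sigma=I$, so in terms of worst-case variance, exactness asymptotically costs nothing beyond unbiasedness.

**Theorem 4.** Assume normal errors, the regular grid, and trajectories with two bounded derivatives, as specified in (B1) and (B2) of Appendix B. Let $n\ge2$ and $m\ge m_0$.

(a) Given the trajectories, the law of the whole array $(Z_{ib})$ is within $C(n/m^3)^{1/2}$ in total variation of the law of $(V_i(s_b)+W_{ib})$, where the $W_{ib}$ are iid copies of $\tau(N+L)$.

(b) The estimators of Section 3 satisfy

$$E\|\hat\mu_V-\mu_V\|_{L^2}^2+E\|\hat G_V-G_V\|_{L^2}^2\le C(n^{-1}+m^{-4}).$$

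For neither target can any estimator improve this order uniformly over the model.

The same order of squared error follows for each fixed simple positive eigenvalue and, up to sign, its eigenfunction (Bosq 2000, lemmas 4.2 and 4.3). It is the rate known for the mean of directly observed noisy curves on a common grid (Cai and Yuan 2011).

## 5. THE BIVARIATE CASE

For $x\in\mathbb R^2$, put

$$[x]=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},\qquad h(x)=\frac1{6\pi}\exp\{2-(4+x_1^2+x_2^2)^{1/2}\}.$$

The function $h$ is a probability density. Let $\alpha_1,\alpha_2$ be the polar angles of $R_1,R_2$, and set

$$\rho=\log\Big|\cot\frac{\alpha_1-\alpha_2}2\Big|,\qquad u=(\cos(\alpha_1+\alpha_2),\ \sin(\alpha_1+\alpha_2)).$$

**Theorem 5.** Assume (3) with $p=2$, $k=4$, and any spherical error law.

(a) If $E|\log|\varepsilon||<\infty$, then

$$E\,\tfrac12\log\{(R_1R_2^\top+R_2R_1^\top)^2\}=\log\Sigma+cI,\qquad c=E\log|\det(\varepsilon_1,\varepsilon_2)|.$$

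(b) The function $x\mapsto\operatorname{Re}h(x-\rho u-\mathrm i\pi u/2)$ is a probability density. If $\xi$ is drawn from it, then

$$Z=[\xi]+\log|\det(R_3,R_4)|\,I$$

is exact.

Part (a) gives a bivariate log squared residual that needs no randomization. It is unbiased up to a constant, which is the property needed to identify $G_V$ from products at distinct occasions.

## 6. CONCLUDING REMARKS

Exactness lets methods that assume independent additive noise be used on variance processes without modification. When unbiasedness is enough, the added noise can be averaged out. In Theorem 1(a), $E(Z\mid RR^\top)$ is a function of the complete sufficient statistic. It is therefore the minimum variance unbiased estimator of $\log\Sigma$, which exists precisely when $k\ge p$.

We have not evaluated $\tau_0$ or $\tau_1$, and the general kernels require multidimensional integration. The least number of residuals for a distribution-free transformation also remains open. It lies between $p$ and $2(p^2-p+1)$, and is at most four when $p=2$.

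## APPENDIX A: TRANSFORMATION PROCEDURES

### A.1 Normal Errors

Put $Q=RR^\top/2$ and $a=k/2$. Write $Q^{-1}=BB^\top$ with $B=OA$, where $O$ is orthogonal, $A=\operatorname{diag}(a_1,\dots,a_p)$, and $a_1\ge\dots\ge a_p>0$. Choose these factors measurably. For $Y\in\mathbb S$ and lower triangular $T$ near $I$, define

$$\Lambda(T,Y)=\log\{BT(I+\mathrm iY)T^\top B^\top\}+\log Q.$$

Let $P\mapsto T_P$ be the smooth local inverse at $I$ of the map $T\mapsto T^\top T$ on real lower triangular matrices. Fix a smooth probability density $\chi$ on $\mathbb S$ with compact support on which $|T_P-I|\le1/50$. Put

$$\chi_a(P)=\chi(P)e^{\operatorname{tr}P}(\det P)^{(p+1)/2-a}.$$

With $\Gamma_p$ as in (B.2), define the iterated integral

$$\mathcal I_a[g]=\frac{\Gamma_p(a)}{(2\pi)^d}\int_{\mathbb S}\det(I+\mathrm iY)^{-a}\Big\{\int_{\mathbb S}e^{\mathrm i\langle P,Y\rangle}\chi_a(P)g(P,Y)\,dP\Big\}dY.$$

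Let $f$ be the desired noise density, extended to complex arguments as in (B.3). Draw $Z$ from

$$K_a(z\mid Q)=\mathcal I_a\big[f\{z-\log Q+\Lambda(T_P,Y)\}\big]. \tag{A.1}$$

### A.2 Spherical Errors

Take (A.1) with $a=p/2$ and with $f$ the density of $\tau(N+L)$. Let $K^\circ$ and $f^\circ$ be the marginal densities of the traceless parts. Rescaling $Q$ leaves $\Lambda$ unchanged, so $K^\circ(\cdot\mid cQ)=K^\circ(\cdot\mid Q)$.

If the ratios of the lengths $|\varepsilon_l|$ were known, we could rescale $R_1,\dots,R_p$ to be normal up to a common factor. The extra residuals substitute for that knowledge.

*Step 1.* Put $Q(x)=\sum_{l=1}^pe^{x_l}R_lR_l^\top$ and $\phi_z(x)=K^\circ\{z\mid Q(x)\}$. This depends only on the projection of $x$ onto $\mathcal H=\{x\in\mathbb R^p:\sum x_l=0\}$. Write

$$\phi_z(x)=\int_{\mathcal H}\hat\phi_z(\omega)e^{\mathrm i\omega\cdot x}d\omega.$$

*Step 2.* Choose $\mathcal T$ uniformly among the $p^{p-2}$ spanning trees on $\{1,\dots,p\}$. For each edge $e=(l,l')$ with $l<l'$, take two fresh groups of $p-1$ residuals. Let $\nu$ and $\nu'$ be unit normals to their spans, and set

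$$c=\frac{\nu^\top R_l}{\nu^\top R_{l'}},\qquad c'=\frac{\nu'^\top R_l}{\nu'^\top R_{l'}},\qquad \eta_e=\log|cc'|+\mathrm i\pi(1_{\{c<0\}}-1_{\{c'<0\}}).$$

Let $\hat\lambda\in\mathbb C^p$ have sum zero and satisfy $\hat\lambda_l-\hat\lambda_{l'}=\eta_e$ on every edge.

*Step 3.* For $\omega\in\mathcal H$ there are unique coefficients $\omega_e$, linear in $\omega$, such that $\omega\cdot x=\sum_{e\in\mathcal T}\omega_e(x_l-x_{l'})$ for all $x$. Define

$$q_{\mathcal T}(\omega)=\prod_{e\in\mathcal T}\operatorname{sech}(\pi\omega_e),\qquad \gamma(\omega)=\prod_{l=1}^p\frac{\Gamma(p/2+\mathrm i\omega_l)}{\Gamma(p/2)}.$$

Draw $Z^\circ$ from

$$K^*(z)=p^{p-2}\operatorname{Re}\int_{\mathcal H}\hat\phi_z(\omega)\,\gamma(\omega)\frac{q_{\mathcal T}(\omega)}{\sum_{\mathcal T'}q_{\mathcal T'}(\omega)}\,e^{-\mathrm i\omega\cdot\hat\lambda}\,d\omega. \tag{A.2}$$

*Step 4.* With a matrix $R'$ of $p$ further residuals, put $Z=Z^\circ+p^{-1}\log\{(\det R')^2\}I$.

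The procedure uses $p+2(p-1)^2+p=2(p^2-p+1)$ residuals.

## APPENDIX B: ASSUMPTIONS AND NOTATION

Only Theorem 4 uses the following assumptions. Its constants depend on $p$, $\tau$, and $C_0$.

(B1) Model (2) holds with normal errors and $t_{ij}=j/m$.

(B2) Almost surely, $S_i$, $V_i$, and their first two derivatives are bounded on $[0,1]$ by a fixed $C_0>0$.

We write $\|\cdot\|$ for the operator norm and $\succeq$ for the positive semidefinite order. For a complex symmetric $X$, the entrywise real and imaginary parts equal the Hermitian ones. In particular, $\operatorname{Re}X\succeq cI$ with $c>0$ implies $\|X^{-1}\|\le1/c$. If $X$ has no eigenvalue in $(-\infty,0]$, its principal logarithm is the holomorphic function

$$\log X=\int_0^\infty\{(1+t)^{-1}I-(X+tI)^{-1}\}\,dt. \tag{B.1}$$

Powers are defined by $(\det X)^u=\exp(u\operatorname{tr}\log X)$.

For normal errors and $k\ge p$, put $\Theta=\Sigma^{-1}$. The density of $Q$ on the positive definite cone is

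$$\Gamma_p(a)^{-1}(\det\Theta)^a(\det Q)^{a-(p+1)/2}e^{-\langle\Theta,Q\rangle}. \tag{B.2}$$

The normalizing constant $\Gamma_p(a)$ is a constant multiple of $\prod_{j=0}^{p-1}\Gamma(a-j/2)$. The integral defining it converges absolutely for $\operatorname{Re}a>(p-1)/2$.

For $s,\tau>0$, the density $f$ of $sN+\tau L$ is a convolution with a normal density, so it extends to an entire function. For $w,x,y\in\mathbb S$, the convolution formula gives

$$|f(w+x+\mathrm iy)|\le f(w)\exp\Big(\frac{|x|}\tau+\frac{|y|^2}{2s^2}\Big),\qquad\int f(w+x+\mathrm iy)\,dw=1. \tag{B.3}$$

Finally, let $\det(\partial)$ be the constant-coefficient differential operator in $\Theta$ that multiplies $e^{\langle\Theta,Q\rangle}$ by $\det Q$. The Cayley identity for symmetric matrices (Gårding 1948) states that, for complex $u$,

$$\det(\partial)(\det\Theta)^u=b(u)(\det\Theta)^{u-1},\qquad b(u)=\prod_{j=0}^{p-1}(u+j/2). \tag{B.4}$$

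## APPENDIX C: PROOFS

The first two lemmas bound the complex matrix logarithm without reference to condition numbers. The first is in the spirit of the complex convexity theorem of Gindikin and Krötz (2002).

**Lemma C.1.** If $\operatorname{Re}X\succ0$ for a complex symmetric $X$, then $\|\operatorname{Im}\log X\|\le\pi/2$. For real invertible $F$ and $Y\in\mathbb S$,

$$|\operatorname{Im}\log\{F(I+\mathrm iY)F^\top\}|^2\le\log\det(I+Y^2).$$

*Proof.* For invertible $M$ we have $\operatorname{Im}M^{-1}=-M^{-1}(\operatorname{Im}M)(M^{-1})^*$. Hence (B.1) gives $\operatorname{Im}\log(\mathrm iX)\succeq0$, that is, $\operatorname{Im}\log X\succeq-\pi I/2$. Applying this to $\bar X$ proves the first claim.

It follows that $\zeta\mapsto\operatorname{Im}\log\{F(\zeta I+\mathrm iY)F^\top\}$ is bounded and harmonic on $\operatorname{Re}\zeta>0$. Except at finitely many points, its boundary value at $\mathrm ic$ is $(\pi/2)H_c$, where $H_c=\operatorname{sign}\{F(Y+cI)F^\top\}$. Its value at $1$ is therefore $(\pi/2)EH_c$, with $c$ standard Cauchy.

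Let $y_1\ge\dots\ge y_p$ be the eigenvalues of $Y$. By Sylvester's law of inertia, the ordered eigenvalues of $H_c$ are $\operatorname{sign}(y_j+c)$. The trace of a product of symmetric matrices is at most the inner product of their ordered eigenvalues. With $c'$ an independent copy of $c$, the squared norm in the lemma is thus

$$\frac{\pi^2}4E\operatorname{tr}(H_cH_{c'})\le\sum_j\Big\{\frac\pi2E\operatorname{sign}(y_j+c)\Big\}^2=\sum_j\arctan^2y_j.$$

Since $\theta^2\le-2\log\cos\theta$ for $|\theta|<\pi/2$, we have $\arctan^2y\le\log(1+y^2)$. ∎

**Lemma C.2.** Let $A=\operatorname{diag}(a_1,\dots,a_p)$ with $a_1\ge\dots\ge a_p>0$. Let $M$ be complex symmetric with $\operatorname{Re}M\succeq I/2$, and let $T$ be complex lower triangular with $|T-I|\le1/10$. Put $\tilde M=TMT^\top$. Then $A\tilde MA$ has no eigenvalue in $(-\infty,0]$, and

$$|\log(A\tilde MA)-\log A^2|\le C_p\log(1+|\tilde M-I|).$$

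*Proof.* Put $U=ATA^{-1}$. The ordering of the $a_j$ gives $|U-I|\le|T-I|$, and hence $\operatorname{Re}\{(U^\top U)^{-1}\}\succeq I/2$. For $t\ge0$,

$$A\tilde MA+tI=U\{AMA+t(U^\top U)^{-1}\}U^\top.$$

The matrix in braces has real part at least $D^2/2$, where $D=(A^2+tI)^{1/2}$. So the left side is invertible, with inverse

$$\mathcal R_t=U^{-\top}D^{-1}\Xi D^{-1}U^{-1},\qquad\|\Xi\|\le2.$$

Since $AU^{-\top}=T^{-\top}A$, we obtain $\|\mathcal R_t\|\le C/t$ and $\|A\mathcal R_t\|\le C/\sqrt t$.

By (B.1), the difference of logarithms is the integral over $t$ of

$$D^{-2}-\mathcal R_t=D^{-2}A(\tilde M-I)A\mathcal R_t.$$

Put $\beta=|\tilde M-I|$. The two sides of this identity show that its $j$th row has norm at most

$$\frac Ct\min\Big\{1,\ \frac{\beta a_j\sqrt t}{a_j^2+t}\Big\}.$$

After the substitution $t=a_j^2e^{2x}$, the integral of this bound is at most $C\int\min(1,\beta e^{-|x|})dx\le C\log(1+\beta)$. ∎

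**Lemma C.3.** Let $f$ be the density of $sN+\tau L$, and let $a>(p-1)/2$.

(i) The kernel (A.1) is well defined, is real, and integrates to one in $z$. Under (B.2),

$$EK_a(z\mid Q)=f(z-\log\Sigma). \tag{C.1}$$

(ii) Let $s=\tau\ge1$. On a fixed neighborhood of $0\in\mathbb S$, the function

$$H\mapsto K_a\{z\mid B^{-\top}(I+H)B^{-1}\}-f(z-\log Q)$$

and its derivatives up to any order $r$ are bounded by $C\tau^{-1}f(z-\log Q)$. Here $C$ depends only on $p$, $a$, and $r$.

*Proof. Step 1: large $a$.* Let $a>d+1$. The function $g_0(\Theta)=(\det\Theta)^{-a}f(z+\log\Theta)$ is holomorphic on $\operatorname{Re}\Theta\succ0$. By Lemma C.1 and (B.3), it is bounded by $C|\det\Theta|^{-a}$. Since $|\det(I+\mathrm iY)|^2\ge1+|Y|^2$, the integral

$$v(Q)=(2\pi)^{-d}\int e^{\langle X+\mathrm iY,Q\rangle}g_0(X+\mathrm iY)\,dY$$

converges absolutely for $X\succ0$. By Cauchy's theorem it does not depend on $X$. A change of variables gives

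$$|v(Q)|\le Ce^{\langle X,Q\rangle}(\det X)^{(p+1)/2-a}.$$

If $Q$ has a negative eigenvalue, letting $X$ grow along the corresponding eigenvector shows that $v(Q)=0$. The bound at $X/2$ then shows that $e^{-\langle X,Q\rangle}v(Q)$ is integrable. By Fourier inversion, $g_0$ is the Laplace transform of $v$.

Thus $\tilde K_a(z\mid Q)=\Gamma_p(a)(\det Q)^{(p+1)/2-a}v(Q)$ satisfies (C.1). For real invertible $F$, put $P=F^\top QF$ and integrate over $\Theta=F(I+\mathrm iY)F^\top$. The Jacobian is $|\det F|^{p+1}$, so

$$\tilde K_a(z\mid Q)=\frac{\Gamma_p(a)e^{\operatorname{tr}P}}{(2\pi)^d(\det P)^{a-(p+1)/2}}\int\frac{e^{\mathrm i\langle P,Y\rangle}f[z+\log\{F(I+\mathrm iY)F^\top\}]}{\det(I+\mathrm iY)^{a}}\,dY. \tag{C.2}$$

Taking $F=BT_P$ and averaging against $\chi(P)$ shows that $\tilde K_a=K_a$. More generally, let $T_1$ be real lower triangular with $|T_1-I|\le1/50$. Applying (C.2) at $(BT_1T_1^\top B^\top)^{-1}$ with $F=BT_1T_P$ gives

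$$K_a\{z\mid(BT_1T_1^\top B^\top)^{-1}\}=\mathcal I_a[f\{z-\log Q+\Lambda(T_1T_P,Y)\}]. \tag{C.3}$$

The same argument applies with $f$ replaced by $1$. Uniqueness of Laplace transforms then gives $\tilde K_a=1$, so $\mathcal I_a[1]=1$.

*Step 2: uniform bounds.* We have $|T_1T_P-I|<1/20$. By Lemma C.2 and Cauchy's estimates in $T$, the function $\Lambda=\Lambda(T_1T_P,Y)$ and each of its derivatives in $(T_1,P)$ are $O\{\log(2+|Y|)\}$, uniformly in $Q$. By Lemma C.1, $|\operatorname{Im}\Lambda|\le\pi\sqrt p/2$.

Put $w=z-\log Q$ and $g=f(w+\Lambda)-f(w)$. By (B.3), Cauchy's estimates for $f$, and the chain rule, all derivatives of $g$ in $(T_1,P)$ of orders $0,\dots,r$ are bounded by

$$C_rf(w)(2+|Y|)^{c_1}. \tag{C.4}$$

The exponent $c_1$ does not depend on $r$, because each differentiation costs only a logarithmic factor.

If $s=\tau\ge1$, Cauchy's estimates with radius $\tau$ bound the derivatives of $f$ of order $j$ at $w+\zeta$ by $C_j\tau^{-j}f(w)e^{|\zeta|}$, for $|\operatorname{Im}\zeta|\le\pi\sqrt p/2$. In that case (C.4) holds with an extra factor $\tau^{-1}$ and with constants free of $\tau$.

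Now integrate by parts repeatedly in $P$. For every $r$, the inner integral in $\mathcal I_a[g]$ is $O\{f(w)(1+|Y|)^{-r}\}$, and so are its derivatives in $T_1$. The factor $\tau^{-1}$ persists when $s=\tau\ge1$. The inner integral in $\mathcal I_a[1]$ also decays faster than any power. All these bounds are locally uniform in complex $a$.

*Step 3: continuation.* By Step 2, $\mathcal I_a[1]$ and both sides of (C.3) are holomorphic on $\operatorname{Re}a>(p-1)/2$. Moreover, $K_a(z\mid Q)$ is bounded in $Q$, locally uniformly in $a$. Its integral against (B.2) is therefore holomorphic on the same half-plane. The identity theorem extends (C.1), (C.3), and $\mathcal I_a[1]=1$ to all $a>(p-1)/2$.

The substitution $Y\to-Y$ shows that $K_a$ is real. Fubini's theorem and (B.3) give $\int K_a\,dz=\mathcal I_a[1]=1$. Finally, the function in (ii) equals $\mathcal I_a[g]$ with $T_1$ the Cholesky factor of $(I+H)^{-1}$, and Step 2 bounds it. ∎

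### Proof of Theorem 1

(a) Here $a=k/2>(p-1)/2$. For large $\tau$, Lemma C.3(ii) at $H=0$ gives

$$\tfrac12f(z-\log Q)\le K_a(z\mid Q)\le\tfrac32f(z-\log Q).$$

So $K_a$ is a Markov kernel, and (C.1) says that it is exact.

The law of $R$ is invariant under right multiplication by orthogonal matrices. Hence $(RR^\top)^{-1/2}R$ is uniform on a Stiefel manifold and independent of $Q$. For $k\ge2$ its law has no atoms, so it can supply the random number used to draw $Z$.

(b) Let $g(R)$ be integrable for all $\Sigma$ in an open set. On that set,

$$(\det\Theta)^{-k/2}E_\Sigma g=c\int g(R)e^{-\langle\Theta,RR^\top\rangle/2}dR.$$

We may differentiate under the integral, as in any exponential family. Since $\det(RR^\top)=0$, the operator $\det(\partial)$ annihilates this function.

Suppose that $W$ has a constant law, and take $g=E(e^{\mathrm i\omega\operatorname{tr}Z}\mid R)$. For small real $\omega\ne0$, the function above is a nonzero multiple of $(\det\Theta)^{-k/2-\mathrm i\omega}$. This contradicts (B.4), because $b$ has only real zeros.

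Suppose instead that $W$ has a constant mean, and take $g=E(\operatorname{tr}Z\mid R)$. The function is now $(\det\Theta)^{-k/2}(c'-\log\det\Theta)$. Differentiating (B.4) in $u$ shows that $\det(\partial)$ maps it to $-b'(-k/2)(\det\Theta)^{-k/2-1}$. This is nonzero, because $-k/2$ is a simple zero of $b$. ∎

### Proof of Theorem 2

*Step 1: bounds for $\phi_z$.* Almost surely, $R_1,\dots,R_p$ are linearly independent. Put $F_z(x)=f^\circ[z-\{\log Q(x)\}^\circ]$. If $B$ is the factor belonging to $Q(x)$, then

$$B^\top Q(x+y)B=\sum_le^{y_l}v_lv_l^\top$$

for an orthonormal basis $(v_l)$. Lemma C.3(ii), integrated over the trace, therefore gives for $x\in\mathcal H$

$$|\phi_z(x)-F_z(x)|+\sum_{1\le|\alpha|\le r}|\partial^\alpha\phi_z(x)|\le C_r\tau^{-1}F_z(x). \tag{C.5}$$

The condition number of $Q(x)$ grows exponentially with $|x|$ on $\mathcal H$, so $F_z$ decays exponentially. Thus $\phi_z$ is a Schwartz function.

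Also, $e^{-|y|}Q(x)\preceq Q(x+y)\preceq e^{|y|}Q(x)$. Operator monotonicity of the logarithm and (B.3) yield

$$|\log F_z(x+y)-\log F_z(x)|\le\sqrt p\,|y|/\tau. \tag{C.6}$$

*Step 2: the multiplier.* Set

$$M(\omega)=p^{p-2}\gamma(\omega)\frac{q_{\mathcal T}(\omega)}{\sum_{\mathcal T'}q_{\mathcal T'}(\omega)}e^{\omega\cdot\operatorname{Im}\hat\lambda}.$$

Then $M(0)=1$. Only finitely many such functions occur, because $\operatorname{Im}\eta_e\in\{0,\pm\pi\}$. We claim that each is holomorphic, with polynomial growth, on a strip $|\operatorname{Im}\omega|\le c_p$.

For real $\omega\in\mathcal H$, some tree has $\sum_e|\omega_e|=\frac12\sum_l|\omega_l|$. To find it, repeatedly join a positive coordinate to a negative one and cancel the smaller absolute value. Each step exhausts a vertex, so the edges form a forest, which we extend to a spanning tree.

On a thin strip, every $q_{\mathcal T'}$ has argument at most $\pi/3$ in absolute value, and its modulus is comparable to $\exp(-\pi\sum_e|\operatorname{Re}\omega_e|)$. Hence

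$$\Big|\sum_{\mathcal T'}q_{\mathcal T'}(\omega)\Big|\ge c\exp\Big(-\frac\pi2\sum_l|\operatorname{Re}\omega_l|\Big),\qquad|q_{\mathcal T}(\omega)e^{\omega\cdot\operatorname{Im}\hat\lambda}|\le C.$$

By Stirling's formula, $|\gamma(\omega)|$ is at most a polynomial times $\exp(-\frac\pi2\sum_l|\operatorname{Re}\omega_l|)$. This proves the claim.

For a large integer $r$, Fourier inversion and a contour shift now give

$$M(\omega)=(1+\omega\cdot\omega)^r\int_{\mathcal H}e^{\mathrm i\omega\cdot y}\kappa(y)\,dy,\qquad|\kappa(y)|\le Ce^{-c|y|},\qquad\int\kappa=1.$$

The constants depend only on $p$.

*Step 3: positivity.* Let $x_0=-\operatorname{Re}\hat\lambda$, and let $\Delta$ be the Laplacian on $\mathcal H$. Formula (A.2) becomes

$$K^*(z)=\operatorname{Re}\int\kappa(y)\{(1-\Delta)^r\phi_z\}(x_0+y)\,dy.$$

By (C.5) and (C.6),

$$|K^*(z)-F_z(x_0)|\le\frac C\tau F_z(x_0)\int(1+|y|)e^{(\sqrt p/\tau-c)|y|}dy.$$

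So $K^*>0$ for $\tau\ge\tau_1(p)$. Since $\int\phi_z(x)\,dz=1$ for every $x$, the same bounds justify Fubini's theorem and give $\int K^*=1$.

*Step 4: exactness.* Condition on $R_1,\dots,R_p$ and $\mathcal T$, and put $\lambda_l=\log|\varepsilon_l|^2$. The vector $\Sigma^{1/2}\nu$ is orthogonal to $p-1$ independent spherical errors, so its axis is uniform. The ratio $c$ on the edge $(l,l')$ is therefore Cauchy, with location $\operatorname{Re}\theta$ and scale $\operatorname{Im}\theta>0$, where $|\theta|=|\varepsilon_l|/|\varepsilon_{l'}|$.

This law is harmonic measure at $\theta$ in the upper half-plane and at $\bar\theta$ in the lower half-plane. For real $t$, the function $\zeta^{\mathrm it}$ is bounded and holomorphic in each half-plane. Independence of $c$ and $c'$ gives

$$Ee^{\mathrm it\eta_e}=\theta^{\mathrm it}\bar\theta^{\,\mathrm it}=e^{\mathrm it(\lambda_l-\lambda_{l'})}.$$

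The edges use independent residuals, so $Ee^{-\mathrm i\omega\cdot\hat\lambda}=e^{-\mathrm i\omega\cdot\lambda}$. Averaging (A.2) over $\mathcal T$ as well, we obtain

$$E\{K^*(z)\mid R_1,\dots,R_p\}=\int\hat\phi_z(\omega)\gamma(\omega)e^{-\mathrm i\omega\cdot\lambda}d\omega=E_gK^\circ\Big(z\Bigm|\sum_l\frac{g_lR_lR_l^\top}{|\varepsilon_l|^2}\Big).$$

Here the $g_l$ are independent $\chi_p^2$ variables, and $\gamma$ is the characteristic function of $(\log g_l)$ on $\mathcal H$.

The vectors $g_l^{1/2}R_l/|\varepsilon_l|$ are iid $N(0,\Sigma)$. By (C.1), $Z^\circ$ thus has density $f^\circ\{z-(\log\Sigma)^\circ\}$. Finally, $\log(\det R')^2-\operatorname{tr}\log\Sigma$ is the log squared determinant of $p$ fresh errors, and is independent of $Z^\circ$. ∎

### Proof of Theorem 3

(a) Along $\Sigma=e^{\theta H}$, the chi-squared divergence from $\theta=0$ is $k\theta^2/2+o(\theta^2)$. If $\langle H,W\rangle$ has finite variance, the mean of $\langle H,Z\rangle$ changes by $\theta$. The Cauchy–Schwarz inequality gives the variance bound.

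For $x>0$, the density of $R$ at $\Sigma=e^xI$ is at least $e^{-kpx/2}$ times its density at $I$. Hence

$$\Pr(|W+xI|\le r)\ge e^{-kpx/2}\Pr(|W|\le r).$$

Fix $r$ so that the last probability is positive. The event on the left implies $|W|\ge x\sqrt p-r$, and letting $x\to\infty$ proves the tail claim.

(b) Put $s=1+\delta$. Let $f_1$ be the density of $sN+\delta L$, and take $f(w)=a^{d/2}f_1(\sqrt a\,w)$. By Lemma C.3(i), it suffices to prove that $K_a\ge0$ for large $a$.

Use (C.2) with $F=\sqrt a\,B$, and normalize by the case $f=1$. With $Y=y/\sqrt a$ and $x=\sqrt a\{z-\log(Q/a)\}$, this gives

$$a^{-d/2}K_a(z\mid Q)=\frac{\int m_a(y)f_1\{x+\sqrt a\,\Lambda(I,Y)\}\,dy}{\int m_a(y)\,dy},\qquad m_a(y)=\frac{e^{\mathrm ia\operatorname{tr}Y}}{\det(I+\mathrm iY)^a}.$$

We have $m_a(y)\to e^{-|y|^2/2}$ locally uniformly. Lemma C.2 and Cauchy's estimates in $M$ give $\Lambda(I,Y)=\mathrm iJY+O(|Y|^2)$, uniformly in $Q$. Here $J$ is a real linear map on $\mathbb S$, and $\|J\|\le1$ by Lemma C.1.

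By (B.3) and Lemmas C.1 and C.2, the modulus of the numerator's integrand is at most

$$f_1(x)\exp\{-cv+C\sqrt a\log(1+|Y|)\},\qquad v=a\log(1+|Y|^2),\quad c=\tfrac12(1-s^{-2}).$$

Considering $|Y|\le1$ and $|Y|>1$ separately shows that $\sqrt a\log(1+|Y|)\le\sqrt{2v}+v/\sqrt a$. For large $a$, the bound is therefore at most $Cf_1(x)e^{-cv/2}$.

For fixed $y$, $v$ increases with $a$. So for $a\ge a_0$, both integrands, after division of the numerator by $f_1(x)$, are dominated by $C(1+|y|^2/a_0)^{-ca_0/2}$. This is integrable when $a_0$ is large. By (B.3), the functions $\zeta\mapsto f_1(x+\zeta)/f_1(x)$ are equicontinuous on compact sets. Consequently, uniformly in $z$ and $Q$,

$$a^{-d/2}K_a(z\mid Q)=Ef_1(x+\mathrm iJN)+o(1)f_1(x).$$

Taking Fourier transforms identifies the leading term as the density at $x$ of $(s^2\,\mathrm{Id}-JJ^*)^{1/2}N+\delta L$. Both this density and $f_1$ lie between constant multiples of $e^{-|x|/\delta}$, uniformly in $J$. Thus $K_a>0$ for large $a$. ∎

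### Proof of Theorem 4

Condition on the trajectories. The $R_{ibl}$ use disjoint observations, so they are independent and normal. By (B2) and the symmetry of the contrasts, their means are $O(m^{-2})$ and their covariances are $\Sigma_i(s_b)+O(m^{-2})$. The eigenvalues of $\Sigma_i(s_b)$ are bounded away from zero and infinity.

For large $m$, the chi-squared divergence of each block from model (3) is therefore $O(m^{-4})$. Applying a Markov kernel cannot increase it. Summing Kullback–Leibler divergences over the $O(nm)$ blocks and using Pinsker's inequality proves (a).

By the Cauchy–Schwarz inequality, $Z_{ib}$ has conditional mean $V_i(s_b)+O(m^{-2})$ and a bounded conditional fourth moment. Hence $\hat V_i^{(1)}$ and $\hat V_i^{(2)}$ have conditional means $V_i+O(m^{-2})$ and bounded fourth moments, uniformly on $[0,1]$. They are conditionally independent, so their cross-covariance is $G_V+O(m^{-2})$. The sample mean and cross-covariance have variances $O(n^{-1})$. This proves the upper bound in (b).

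For the lower bounds, take $S=0$ and $V(t)=c\,\xi g(t)I$, with $\xi$ Bernoulli and $c>0$ small.

- With success probability $1/4$, the choices $g=1$ and $g=1+m^{-2}\sin^2(\pi mt)$ give identical data. They separate each target by order $m^{-2}$.
- With $g=1$, the success probabilities $1/4$ and $(1+n^{-1/2})/4$ give bounded total Kullback–Leibler divergence. They separate each target by order $n^{-1/2}$.

The two-point testing bound completes the proof. ∎

### Proof of Theorem 5

Identify $\mathbb R^2$ with $\mathbb C$ and write $(\log\Sigma)^\circ=[v]$. Then $\Sigma^{1/2}$ is a positive multiple of the map $x\mapsto x+b\bar x$, where $b=\tanh(|v|/2)\,v/|v|$, with $b=0$ if $v=0$. Thus

$$e^{2\mathrm i\alpha_l}=\frac{\omega_l+b}{1+\bar b\omega_l},$$

with $\omega_l=\varepsilon_l/\bar\varepsilon_l$ uniform on the circle. This is the wrapped Cauchy law (Kent and Tyler 1988), that is, harmonic measure at $b$. Every $g$ in the Hardy space $H^2$ of the bidisc therefore satisfies

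$$Eg(e^{2\mathrm i\alpha_1},e^{-2\mathrm i\alpha_2})=g(b,\bar b). \tag{C.7}$$

Consider the $\mathbb C^2$-valued function

$$\Phi(x,y)=\big(x+y,\ -\mathrm i(x-y)\big)\sum_{j\ge0}\frac{(xy)^j}{2j+1}.$$

Its coefficients are square summable, and $\Phi(b,\bar b)=(v_1,v_2)$. Its boundary value in (C.7) is

$$2\operatorname{artanh}(e^{\mathrm i(\alpha_1-\alpha_2)})\,u=(\rho\pm\mathrm i\pi/2)u.$$

(a) Taking real parts in (C.7) gives $E(\rho u)=v$. The matrix $R_1R_2^\top+R_2R_1^\top$ has eigenvalues $|R_1||R_2|\{\cos(\alpha_1-\alpha_2)\pm1\}$. The eigenvector for the plus sign has angle $(\alpha_1+\alpha_2)/2$. Half the logarithm of the square of this matrix is therefore $\rho[u]+\log|\det(R_1,R_2)|\,I$. Taking expectations proves (a).

(b) The Poisson representation gives $|\operatorname{Im}\Phi|\le\pi/2$ throughout the bidisc. The function $h$ is bounded and holomorphic on $|\operatorname{Im}\zeta|<2$. There, with $q=4+\zeta_1^2+\zeta_2^2$,

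$$(\operatorname{Im}\sqrt q)^2=\tfrac12(|q|-\operatorname{Re}q)\le|\operatorname{Im}\zeta|^2.$$

Hence $\operatorname{Re}h(\zeta)\ge0$ when $|\operatorname{Im}\zeta|\le\pi/2$. A contour shift shows that the proposed density integrates to one.

Apply (C.7) to $h(x-\Phi)$ and take real parts, which do not depend on the sign $\pm$. It follows that $\xi$ has density $h(x-v)$. Finally, $\log|\det(R_3,R_4)|-\frac12\log\det\Sigma=\log|\det(\varepsilon_3,\varepsilon_4)|$ is independent of $\xi$ and has a law free of $\Sigma$. ∎
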